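# An Õ(log^{3/4} n · log g) Approximation Algorithm for Requirement Cut

Claude

*Autonomous unpublished manuscript*

#### Abstract

In the requirement cut problem we are given an $n$-vertex graph with edge costs and $g$ groups of vertices, and must delete edges of least cost so that each group is spread over a prescribed number of components. We give a randomized polynomial time algorithm with approximation ratio $\log^{3/4}n\cdot(\log\log n)^{O(1)}\cdot\log g$, for arbitrary graphs, group sizes and requirements. This improves the $O(\log k\cdot\log g)$ ratio of Gupta, Nagarajan and Ravi whenever the number $k$ of terminals is $n^{\Omega(1)}$. It follows from a $\log^{3/4}n\cdot(\log\log n)^{O(1)}$ approximation for sparsest Steiner cut.

Keywords: Graph Partitioning, Approximation Algorithms, Semidefinite Programming.

## 1 Introduction

An instance of *requirement cut* [17] consists of an undirected graph $G=(V,E)$ on $n$ vertices, costs $c:E\to\mathbb R_+$, groups $X_1,\dots,X_g\subseteq V$ and integers $r_i\le|X_i|$. We seek a cheapest edge set whose deletion leaves each $X_i$ in at least $r_i$ components. The problem contains multicut, multiway cut and Steiner multicut. A set $S$ *splits* a group if it contains some but not all of its vertices. *Sparsest Steiner cut* asks for $S$ minimizing $c(\delta S)$ divided by the number of groups it splits.

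Let $k=|\bigcup_iX_i|$ and $t=\max_i|X_i|$. Klein et al. [14] gave an $O(\log^3gt)$ approximation for Steiner multicut. After Nagarajan and Ravi [17] introduced the general problem, Gupta, Nagarajan and Ravi [11] obtained $O(\log k\cdot\log g)$. The factor $\log g$ is necessary even on stars, while $\log k$ comes from a tree embedding [10]. Better ratios are known for small groups [18] and for some sparse graph classes [16]. For sparsest Steiner cut the ratio is $O(\log n)$ [13]. Semidefinite programming gives $O(\sqrt{\log n})$ when the groups are pairs [4, 3, 7].

We write $\tilde O$ to hide factors $(\log\log n)^{O(1)}$. We give an $\tilde O(\log^{3/4}n)$ approximation for sparsest Steiner cut (Theorem 15), and deduce an $\tilde O(\log^{3/4}n\cdot\log g)$ approximation for requirement cut (Theorem 16). For polynomially many groups, the worst case ratio drops from $\log^2n$ to $\log^{7/4+o(1)}n$. Our bounds depend on $n$, so [11] remains better when $\log k\le\log^{3/4}n$.

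For pairs, embeddings at $\log n$ distance scales can be added with random signs, and then share their cost. A large group may instead be split by a thin protrusion of $S$ that reaches only one of its vertices. Such groups need a separate cut at every scale. Our main tool, a diffusion with a random drift (Section 2), shows that a boundary is rarely thin in an amortized sense (Section 3). This yields a semidefinite relaxation (Section 4), which we round in Section 5.

Section 3 is in the spirit of quantitative differentiation [8] and of flow-adapted smoothing [1]. Section 4 is modelled on the boxing inequality [12]. The rounding adapts the trace argument of [2] and the idea of orthogonal separators [9]. We also use exponential clocks [5] and the round-or-cut method [6].

### 1.1 Lengths and prices

Until Section 6 we consider sparsest Steiner cut, with $n$ large and a positive optimum. We describe the algorithm in real arithmetic; polynomial precision suffices.

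Let $S^*$ be optimal. Guess the number $g^*$ of groups it splits, and a scaling with $\frac12<c(\delta S^*)\le1$. Contract edges of cost above 1, discard one-vertex groups, and add $n^{-2}$ to the cost of every pair. Now $c(\delta S^*)\le2$ and $c(E)\le n^2$. Some singleton splits $g/n$ groups, so we may assume $g^*\ge g/n^3$.

We run the ellipsoid method over points $(d,z)\in[0,2]^E\times[-1,1]^g$ with $\sum c_ed_e\le3$ and $\sum z_i\ge g^*/2$. Such a point is a *target* if $d\ge1_{\delta S^*}$ and $z_i\le0$ for all groups not split by $S^*$. The targets contain a ball of inverse polynomial radius. At each query point we will either separate it from the targets or find a cut of ratio $\tilde O(\log^{3/4}n)/g^*$.

Fix a query $(d,z)$. Ignore groups with $z_i<1/(4n^3)$; the others have $\sum z_i\ge g^*/4$. Put $N=n^4$, $Z_i=Nz_i$ and $\Lambda=10\ln n$. Replace each edge $e$ by a path of $3\lceil N(d_e+n^{-2})\rceil$ edges of cost $c_e$. Rescale costs to sum to $\frac12$, which divides them by $O(N)$. From now on $G$ is this graph, with unit lengths. It suffices to find in it a cut of ratio $\tilde O(\Lambda^{3/4})/\sum_iZ_i$.

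A random quantity $Y(S)$ has **price** $P$ if there are $\lambda_e\ge0$ with $\sum_e\lambda_e\le P$ and
$$\mathbb E\,Y(S)\le\sum_{e\in\delta S}\lambda_e\qquad\text{for all }S\subseteq V.$$
For example, $|1_S(x)-1_S(y)|$ has price $\operatorname{dist}(x,y)$. A price $O(\Lambda^{-10})$ is *negligible*. Our coefficients $\lambda_e$ will be expectations of explicit, polynomially bounded random variables. They can therefore be estimated from above, to inverse polynomial accuracy, by sampling.

A price defines a linear form $\lambda(d')=N\sum_ed'_e\bar\lambda_e$. Here $e$ runs over original edges, and $\bar\lambda_e$ is the mean coefficient on the middle third of the path of $e$. Clearly $\lambda(d)\le P$. Let $S$ extend $S^*$ by cutting each path of $\delta S^*$ at a random edge of its middle third. Then $N\cdot\mathbb E\,Y(S)\le\lambda(d')$ for every target $(d',z')$.

## 2 Diffusions with drift

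Let $\mu(x)=\sum_yc_{xy}$. This is a probability measure with $\mu(x)\ge e^{-\Lambda}$. Inner products of functions are in $L_2(\mu)$. The Laplacian $L$ is given by
$$\langle f,Lf'\rangle=\mathcal E(f,f')=\sum_ec_e\nabla_ef\,\nabla_ef',$$
where $\nabla_e$ is the difference across $e$. We write $\mathcal E(f)=\mathcal E(f,f)$, also for vector valued $f$. For integers $j$ put
$$\sigma_j=1000^j,\quad t_j=\sigma_j^2,\quad R_j=(I+t_jL)^{-1},\quad Q_j(f)=\|f\|^2/\sigma_j+\sigma_j\mathcal E(f).$$
Let $H$ be least with $\sigma_H\ge N$, and let $m$ be the least even integer with $\sigma_{m/2}\ge\Lambda^{100}$. Thus $H=O(\Lambda)$ and $m=\tilde O(1)$.

Each $R_j$ is a positive reversible Markov kernel. For $i<j$ and $\epsilon=t_i/t_j$,
$$R_j=\epsilon R_i+(1-\epsilon)R_iR_j,\qquad\text{so}\qquad R_iR_j\le2R_j\ \text{ entrywise}.\tag{1}$$
The spectral theorem gives $\mathcal E(R_jf)\le\mathcal E(f)$, $Q_j(R_jf)\le\|f\|^2/\sigma_j$, and
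$$\sum_{x,y}\mu(x)R_j(x,y)\,|f(x)-f(y)|^2\le2t_j\mathcal E(f).\tag{2}$$

For a kernel $p$ with rows $p_x$, let $h_p(x,y)=\|\sqrt{p_x}-\sqrt{p_y}\|_2$. This bounds the total variation distance $\mathrm{TV}(p_x,p_y)$. Let $I(p)=\sum_ec_eh_p(e)^2$, and $p_e=(p_x+p_y)/2$ for $e=xy$. A *field* is an antisymmetric function $F_{xy}$ on edges, and $\operatorname{div}F(x)=\sum_yF_{xy}$. Figure 1 constructs five kernels and five fields at each scale.

> For $j=H,H-1,\dots,0$, let $F=F^{\ge j+m}$ be the sum of the fields of scales at least $j+m$. For each *speed* $K\in\{0,\pm\Lambda^{1/4},\pm\Lambda^{1/2}\}$:
>
> 1. Put $b=K\sigma_jF/\sqrt\Lambda$, $\ r_{xy}=t_jc_{xy}+(b_{xy})_+$ and $\mathcal Af(x)=\sum_yr_{xy}(f(y)-f(x))$.
> 2. Put $\mu^0(x)=\mu(x)+\Lambda^{-1/2}\sum_y|F_{xy}|$, or $\mu^0=\mu$ if $K=0$. Put $\mu^\pm=\mu^0+(\operatorname{div}b)_\pm$.
> 3. Let $U$ be the Markov kernel for which $u=Uf$ solves $\mu^-\cdot(u-f)=\mathcal Au$. Put $p=UR_{j-m}$.
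> 4. Draw a uniform sign $\epsilon_p$ and independent exponentials $(E_w)_{w\in V}$. The *landmark* $z_p(x)$ of a vertex or edge $x$ is the $w$ minimizing $E_w/p_x(w)$.
> 5. For $e=xy$ and $w=z_p(e)$, put $F^p_{xy}=\epsilon_p\sigma_jc_e\,(p_y(w)-p_x(w))/p_e(w)$.

Figure 1: The random kernels and fields.

Speed 0 gives $U=R_j$. Negating the speed transposes $r$ and exchanges $\mu^+$ with $\mu^-$; we mark these reversed objects by $*$. Two distributions $P,P'$ both receive landmark $w$ with probability
$$\Big(\sum_v\max\Big\{\tfrac{P(v)}{P(w)},\tfrac{P'(v)}{P'(w)}\Big\}\Big)^{-1}\ \ge\ \frac{\min\{P(w),P'(w)\}}{1+\mathrm{TV}(P,P')}.\tag{3}$$
So their landmarks differ with probability at most $2\,\mathrm{TV}(P,P')$.

**Lemma 1** *Let $u=Uf$. For every function $\phi$,*
$$\sum\mu^+\phi u-\sum\mu^-\phi f=\sum_{x,y}r_{xy}u(y)(\phi(x)-\phi(y)),\tag{4}$$
*and if $f\ge0$ then*
$$2t_j\mathcal E(\sqrt u)\le\sum\mu^-f\ln f-\sum\mu^+u\ln u.\tag{5}$$
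*For every outcome and vertex $x$, there are $\lambda_e\ge0$ of sum $O(\sigma_j\sqrt\Lambda)$ such that $|Uf(x)-f(x)|\le\sum_e\lambda_e|\nabla_ef|$ for all $f$. The same holds with $p$ in place of $U$.*

Proof: For (4), multiply the defining equation by $\phi$, sum, and use $\mu^+(x)-\mu^-(x)=\sum_y(r_{xy}-r_{yx})$. Taking $\phi=1$ shows that $U$ maps $\mu^+$ to $\mu^-$. Taking $\phi=U^*1_x$ gives $\mu^+(x)U(x,y)=\mu^-(y)U^*(y,x)$.

For (5), multiply by $1+\ln u$ instead. Use convexity of $a\ln a$ on the left side, and $a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$ on the right.

Finally, $Uf-f=U(\mathcal Af/\mu^-)$. Hence $Uf(x)-f(x)=\sum_y\rho(y)\mathcal Af(y)$, where $\rho=U(x,\cdot)/\mu^-=U^*(1_x/\mu^+)$. The drift $b$ contributes coefficients of sum at most $|K|\sigma_j$. The rest is $-t_j\mathcal E(\rho,f)$, whose coefficients sum to at most $t_j\sqrt{2\mathcal E(\sqrt\rho)}$. By (5) for $U^*$ and Jensen's inequality, $2t_j\mathcal E(\sqrt\rho)\le\Lambda+\ln\mu^-(V)=O(\Lambda)$. For $p$, use $|pf-f|\le U|R_{j-m}f-f|+|Uf-f|$. ∎

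For a kernel $p$ of scale $j$, write $t_p=t_j$ and $\bar R=R_{j+m/2}$.

**Lemma 2** *Both $\mathbb E\sum_pt_pI(p)$ and $\mathbb E\sum_e\max_j(F^{\ge j}_e)^2/c_e$ are $O(m^2\Lambda)$. For each kernel, $\eta=\|\operatorname{div}b\|_1+\sum_x\|(\mathcal A\bar R)_x\|_1$ has expectation $O(\Lambda^{-90})$.*

Proof: We show by downward induction on $j$ that the kernels of scales $\ge j$ satisfy
$$\mathbb E\sum_pt_pI(p)\le Cm^2\Lambda\qquad\text{and}\qquad\mathbb E\|\operatorname{div}F^p\|_1\le\Lambda^5/\sqrt{t_p}$$
for a large constant $C$. Assume this for scales above $j$.

Given $p$, the second moment of $F^p_e$ is at most $4t_pc_e^2h_p(e)^2$. The signs make the partial sums a martingale, so Doob's inequality gives $\mathbb E\sum_e\max_{i>j}(F^{\ge i}_e)^2/c_e=O(Cm^2\Lambda)$. Hence the pointwise maximum of the measures $\mu^0$ of scales $\ge j$ has expected mass $O(\sqrt C\,m)$.

Take a kernel $p$ of scale $i\ge j$. Each row of $L\bar R$ has $\ell_1$ norm at most $2/t_{i+m/2}$. Applying (5) to $\bar R$ and the functions $1_w/\mu(w)$ gives $I(\bar R)\le\Lambda/t_{i+m/2}$. With Cauchy–Schwarz and the divergence hypothesis, these give the bound on $\eta$.

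Let $D(P)\in[0,\Lambda]$ be the relative entropy of $P$ with respect to $\mu$, and let $D_i(x)=D((R_i)_x)$. By (1) and data processing, $D_i(x)$ is nonincreasing in $i$, and $D(p_x)\ge D((U\bar R)_x)$. The standard continuity bound for entropy gives $|D(P)-D(P')|\le\Lambda\|P-P'\|_1+1$. Also $U\bar R-\bar R=U(\mathcal A\bar R/\mu^-)$, so $\sum_x\mu^+(x)\|(U\bar R-\bar R)_x\|_1\le\eta$. Apply (5) to $f=R_{i-m}(\cdot,w)/\mu(w)$ and sum with weights $\mu(w)$. We get
$$2t_iI(p)\le\sum_x\mu^0(x)\big(D_{i-m}(x)-D_{i+m/2}(x)+1\big)+2\Lambda\eta.$$
For each $x$ the brackets sum over $i$ to $O(m\Lambda)$. So the total is $O(\sqrt C\,m^2\Lambda)\le Cm^2\Lambda$ in expectation.

It remains to bound the divergence at scale $j$. In $\operatorname{div}F^p(x)$, replace each $z_p(e)$ by $z_p(x)$ and each denominator $p_e$ by $p_x$. The result has mean absolute value $\sigma_j\mu(x)\|(Lp)_x\|_1$. By (3), for $e=xy$,
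$$\mathbb E\Big|\frac{1[z_p(e)=w]}{p_e(w)}-\frac{1[z_p(x)=w]}{p_x(w)}\Big|\le\frac{|p_x(w)-p_y(w)|}{p_e(w)}+h_p(e).$$
So the replacement changes the term of $e$ by $O(\sigma_jc_eh_p(e)^2)$ in expectation. The equation defining $U$ gives
$$t_j\sum_x\mu(x)\|(Lp)_x\|_1\le2\mu^-(V)+2\sum_e|b_e|h_p(e),$$
which has expectation $O(\Lambda^2)$. This completes the induction. ∎

For $K\ne0$, call $x$ *bad* for $p$ if $p_x$ has mass more than $\frac1{100}$ at distance at least $800|K|\sigma_j\ln\Lambda$ from $x$.

**Lemma 3** *The bad vertices have expected $\mu$-measure $O(\mathbb E\,t_jI(p)/K^2+\Lambda^{-90})$.*

Proof: Put $\ell=|K|\sigma_j$ and $\phi_w(x)=\min\{1,\Lambda^{-200}e^{\operatorname{dist}(x,w)/(4\ell)}\}$. Across an edge, $\phi_w$ changes by at most $1/(3\ell)$ times its smaller value. Let $Y=\sum_{x,w}\mu^+(x)p_x(w)\phi_w(x)$. Apply (4) with $u=p(\cdot,w)$ and $\phi=\phi_w$, and sum over $w$:
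$$Y\le\sum_{x,w}\mu^-(x)R_{j-m}(x,w)\phi_w(x)+\frac Y3+\frac{t_j}{3\ell}\sqrt{2I(p)Y}.$$
By Lemma 1, $R_{j-m}$ moves a point a mean distance $O(\sigma_{j-m}\sqrt\Lambda)$. So the first term has expectation $O(\Lambda^{-90})$. Solve for $Y$, and note that the bad measure is at most $100Y$. ∎

## 3 Thin edges

Fix a set $S$ and a speed $K\in\{\Lambda^{1/4},\Lambda^{1/2}\}$, and put $f_j=R_j1_S$. For $m\le J\le H$, let $p^\pm$ be the kernels of scale $J$ and speeds $\pm K$. Define
$$\theta_J=|p^+1_S-p^-1_S|,\qquad h_J=h_{p^+}+h_{p^-}.$$
Then $\theta_J$ is 1-Lipschitz for $h_J$. An edge is *thin at $J$* if one of its ends has $\theta_J<\frac12$. A vertex is *good* if it is bad for neither kernel. Let $\mathcal G_J$ be the set of good vertices with $\theta_J\ge\frac12$, and put
$$\pi_J(x)=\min\{1,\,10\,h_J(x,\mathcal G_J)\},\qquad\Theta_J=1-\pi_J.$$
For other $J$, set $\pi_J=0$ and call no edge thin.

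**Claim 4** *For each vertex $x$, $1[\Theta_J(x)>0]$ has price $\tilde O(K\sigma_J)$. The sum $\sum_J\sigma_J\mathcal E(\Theta_J)$ has price $\tilde O(K\Lambda)$.*

Proof: Fix the outcome. Let $x'$ be the good vertex $h_J$-nearest to $x$; it does not depend on $S$. If $\Theta_J(x)>0$ then $\theta_J(x')>0.3$. In that case $p^+_{x'}+p^-_{x'}$ has mass $0.28$ on vertices within distance $\tilde O(K\sigma_J)$ that $S$ separates from $x'$. This proves the first bound for each outcome. The second follows from Lemma 2, because $|\nabla_e\Theta_J|\le10h_J(e)$, and $\nabla_e\Theta_J=0$ unless $\Theta_J>0$ at an end of $e$. ∎

**A martingale on the boundary.** Orient each $e=xy\in\delta S$ into $S$, and let $\nu(e)=F^{\ge0}_{xy}/c_e$. Write $\mathbb E_S[Y]=\sum_{e\in\delta S}c_e\mathbb E\,Y(e)$. Under this measure, let $M_j$ be the conditional expectation of $\nu$ given the random choices of scales $\ge j$ and the landmarks of $e$ at those scales. It is a martingale as $j$ decreases, and $M_j=0$ for $j>H$.

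Let $p$ have scale $j<j'$. Suppose a function $a$ and a factor $\zeta(e)$ are determined by the choices of scales above $j$. Averaging over the signs removes every field except $F^p$, so
$$\sigma_j\mathbb E_S[\zeta\,\nabla_e(pa)]=\mathbb E_S[\nu\,\epsilon_p\,\zeta\,a(z_p(e))]=\mathbb E_S[(M_j-M_{j'})\,\epsilon_p\,\zeta\,a(z_p(e))].\tag{6}$$

Let $A_j=\Lambda^{-1}+|M_j|$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(s)=1/(\Lambda^{-1}+|s|)$. By Lemma 2, $\mathbb E_S\nu^2$ has price $\tilde O(\Lambda)$ and $\mathbb E_S\Phi(\nu)$ has price $\tilde O(\sqrt\Lambda)$. For $j<j'$ and $\Delta=M_j-M_{j'}$, put
$$B_{j,j'}=\Phi(M_j)-\Phi(M_{j'})-\Phi'(M_{j'})\Delta\ \ge\ \frac{\Delta^2}{2(A_{j'}+|\Delta|)}.$$
Along any sequence of stopping times, the terms $\mathbb E_SB$ sum to at most $\mathbb E_S\Phi(\nu)$. Treating the cases $|\Delta|\ge A_{j'}$ and $|\Delta|<A_{j'}$ separately gives, for $\xi\in[0,1]$ and $\gamma\ge1$,
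$$|\Delta|\,\xi\le4\gamma B_{j,j'}+A_{j'}\xi^2/\gamma.\tag{7}$$

The next lemma is the key step. It says that where the drift has a net flux across the boundary, the boundary is rarely thin.

**Lemma 5** *$\sum_J\mathbb E_S\big[A_{J+m}\,1[e\text{ thin at }J]\big]$ has price $\tilde O(\Lambda^{3/2}/K^2)$.*

Proof: Fix $J$. Put $p=p^+$, $\zeta=1[M_{J+m}\ge0]$ and $T=1[z_p(e)\notin S]$.

We first smooth $\zeta$. Given the choices of scales $\ge J+m$, $\zeta$ is a function of the tuple of landmarks of $e$ at those scales. Extend this function by zero, evaluate it at the tuples of vertices, and apply $\bar R$. Call the result $\zeta'$. At both ends $x$ of $e$ we have $|\zeta'(x)-\zeta(e)|\le\delta_e$. Here $\delta_e$ is the larger, over the two ends, of the probability that a vertex drawn from $\bar R_x$ has a tuple different from that of $e$. It does not depend on $S$. By (2), (3) and Lemma 2, $\mathbb E\sum_ec_e\delta_e=O(\Lambda^{-90})$.

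Apply (4) with $u=1-p1_S$ and $\phi=1_S\zeta'$. Drop the nonnegative term $\sum\mu^+\phi u$, and write
$$\phi(y)-\phi(x)=1_S(y)(\zeta'(y)-\zeta'(x))+\zeta'(x)(1_S(y)-1_S(x)).$$
We obtain
$$\sum_{xy\in\delta S}\big(r_{xy}u(y)\zeta'(x)-r_{yx}u(x)\zeta'(y)\big)\le\sum_{y\in S}\Big(\mu^-(y)(1-f_{J-m}(y))+u(y)\,\|(\mathcal A^*\bar R)_y\|_1\Big).$$
Let $\bar u$ be the mean of $u$ over the ends of $e$. The term of $e$ on the left equals $\zeta(e)(b_{xy}\bar u+t_Jc_e\nabla_eu)$, up to an error
$$O\big(|b_e|(h_p(e)+\delta_e)+t_Jc_e(h_{\bar R}(e)+\delta_eh_p(e))\big).$$
Divide by $K\sigma_J/\sqrt\Lambda$. The right side then has negligible price by Lemmas 1 and 2. So do the errors, by Cauchy–Schwarz, Lemma 2 and $\sigma_J\ge\Lambda^{200}$.

Given the coarser choices, $T$ has mean $\bar u$. The pair $(\zeta,T)$ does not depend on the signs of scales below $J+m$. So the drift terms have total expectation $\mathbb E_S[\nu\zeta T]=\mathbb E_S[M_J\zeta T]$. We bound the diffusion terms by (6) with $a=1-1_S$. Up to a negligible price,
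$$\mathbb E_S[M_J\zeta T]\le\frac{\sqrt\Lambda}K\,\mathbb E_S\big[|M_J-M_{J+m}|\,\zeta T\big].$$
With $\gamma_0=1+\sqrt\Lambda/K$, this gives
$$\mathbb E_S[A_{J+m}\zeta T]\le c(\delta S)/\Lambda+\gamma_0\,\mathbb E_S\big[|M_J-M_{J+m}|\,\zeta T\big].$$
Now (7) with $\gamma=2\gamma_0$ yields, again up to a negligible price,
$$\mathbb E_S[A_{J+m}\zeta T]\le2c(\delta S)/\Lambda+16\gamma_0^2\,\mathbb E_SB_{J,J+m}.$$

Reversing the speed, or complementing $S$, exchanges the roles of the two signs of $M$. So the same bound holds in three more cases:

- on $M_{J+m}\ge0$, with $T=1[z_{p^-}(e)\in S]$;
- on $M_{J+m}<0$, with $T=1[z_{p^-}(e)\notin S]$;
- on $M_{J+m}<0$, with $T=1[z_{p^+}(e)\in S]$.

For either sign, the two conditional means of $T$ sum to at least $1-(\theta_J(x)+\theta_J(y))/2$. On a thin edge this is at least $\frac14$. Finally $\sum_J\mathbb E_SB_{J,J+m}\le m\,\mathbb E_S\Phi(\nu)$. ∎

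**Paying for thin parts.** Put $\kappa=4$ if $K=\Lambda^{1/4}$, and $\kappa=2$ otherwise. Define cutoffs by $\chi_j=0$ for $j>H-m$ and
$$\chi_j=(1-\kappa f_j)_+\cdot\max\{\chi_{j+1},\pi_{j+m}\}\qquad(0\le j\le H-m).$$
Then $1_S\chi_j^2=\max_{k\ge j}\pi_{k+m}^2a_{j,k}$, where $a_{j,k}=1_S\prod_{i=j}^k(1-\kappa f_i)_+^2$.

**Claim 6** *For every $k$, $\sum_{j=0}^kR_ja_{j,k}\le3$ pointwise.*

Proof: For $s\ge0$ let $a_j$ be the indicator of $\{x\in S:\sum_{i=j}^kf_i(x)\le s\}$. Let $x$ maximize $\sum_jR_ja_j$. The Laplacian of this sum is nonnegative at $x$, so $\sum_jR_ja_j(x)/t_j\le\sum_ja_j(x)/t_j$.

If no $a_j(x)$ equals 1, the sum vanishes. Otherwise let $j_0$ be the least such $j$. The right side is at most $2/t_{j_0}$, so the terms $R_ja_j(x)$ with $j<j_0$ sum to at most 2. The other terms sum to at most $\sum_{j=j_0}^kf_j(x)\le s$. Integrate against $4e^{-4s}ds$, and use $a_{j,k}\le1_S\exp(-4\sum_{i=j}^kf_i)$. ∎

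**Lemma 7** *The sum $\sum_{j=0}^H\langle a_j,|1_S-f_j|\rangle/\sigma_j$ has price $\tilde O(\Lambda/K)$ for each of the following sequences:*

*(i) $a_j=\pi_{j+o}$, for a fixed offset $o\le m$ with $\sigma_o\ge K$;*

*(ii) $a_j=1_S\chi_j^2$.*

*For $a_j=1$ it has price $\tilde O(\Lambda)$.*

Proof: Let $p=R_jR_{j-m}$ be the kernel of speed 0, and $a=a_j(2\cdot1_S-1)$. Then
$$\langle a_j,|1_S-f_j|\rangle=t_j\mathcal E(pa,1_S)+\langle a,(I-R_j)(1_S-f_{j-m})\rangle.$$
After division by $\sigma_j$, the last term is negligible by Lemma 1. By (6) it remains to bound $\sum_j\mathbb E_S[|\Delta_j|\,a_j(z_p(e))]$, where $\Delta_j=M_j-M_{j+1}$. For $a_j=1$, use $|\Delta_j|\le1+\Delta_j^2$.

Otherwise we write $a_j^2\le a_j'+a_j''$, in a way that depends on $e$.

- In case (i), take $(a_j',a_j'')=(1,0)$ if $e$ is thin at $j+o$, and $(0,\pi_{j+o}^2)$ if not.
- In case (ii), let $a'_j=a_{j,k}$ for the least $k\ge j$ with $e$ thin at $k+m$, or 0 if there is none. Let $a_j''$ be the sum of $\pi_{k+m}^2a_{j,k}$ over the $k\ge j$ with $e$ not thin at $k+m$.

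Let $q'_j,q''_j$ be the means of $a_j',a_j''$ under $p_e$. Recall that $p\le2R_j$.

Suppose $e$ is not thin at $J$. Then either it has a bad end, or both ends $x$ lie in $\mathcal G_J$, in which case $\pi_J\le10h_J(x,\cdot)$. Using Claim 6 for the first possibility,
$$\sum_jq_j''=O(1)\sum_J\sum_{x\in e}\Big(1[x\text{ is not good at }J]+\sum_{j:\,\sigma_j\le\sigma_J/K}\ \sum_wR_j(x,w)h_J(x,w)^2\Big).$$
The right side does not depend on $S$. By (2) and Lemmas 2 and 3, its $\mathbb E_S$ has price $\tilde O(\Lambda/K^2)$. Since $|\Delta_j|\sqrt{a_j''}\le\Delta_j^2/K+Ka_j''$, this part has price $\tilde O(\Lambda/K)$.

For the other part, apply (7) with $\gamma=\sqrt\Lambda/K$. It then suffices to show that $\mathbb E_S\sum_jA_{j+1}q_j'$ has price $\tilde O(\Lambda^{3/2}/K^2)$.

Divide the scales into intervals from the top down. Start a new interval when $M$ has moved by more than $A_\tau/2$ since the start $\tau$ of the current one. Within an interval, $A$ varies by a factor at most 3. Consecutive starts $\tau>\tau'$ satisfy $A_{\tau'}\le18B_{\tau',\tau}$. So $\mathbb E_S\sum_\tau A_\tau$ has price $\tilde O(\sqrt\Lambda)$.

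Put $o=m$ in case (ii). By Claim 6, the sum of $q_j'$ over an interval is at most a constant times one plus the number of $j$ in it with $e$ thin at $j+o$. For all but $O(m)$ of these $j$, the scale $j+o+m$ lies in the same interval. Hence
$$\sum_jA_{j+1}q_j'=O\Big(m\sum_\tau A_\tau+\sum_JA_{J+m}1[e\text{ thin at }J]\Big),$$
and Lemma 5 finishes the proof. ∎

## 4 The semidefinite relaxation

For each of the two speeds put $w_j=\chi_{j+1}\cdot(\sqrt{f_j}-1/\Lambda)_+$.

**Lemma 8** *$\sum_jQ_j(w_j)$ has price $\tilde O(\Lambda/K)$.*

Proof: Let $\chi:V\to[0,1]$ and $f=f_j$. Let $\psi$ be a function on $[0,1]$ with $\psi(0)=0$, $\psi'\ge\frac12$ and $\psi_1=\psi(1)\ge1$. On an edge $xy$ we have $|\nabla(\chi^2)|\le2\chi(x)|\nabla\chi|+(\nabla\chi)^2$. By the AM–GM inequality,
$$\nabla(\chi^2\psi(f))\,\nabla f\ge\tfrac12\chi(x)^2\,\nabla\psi(f)\,\nabla f-5\psi_1^2(\nabla\chi)^2.$$
Testing the equation $f+t_jLf=1_S$ against $\chi^2\psi(f)$ therefore gives
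$$\langle\chi^2(1-1_S),f\psi(f)\rangle+\frac{t_j}2\sum_{e=xy}c_e\chi(x)^2\nabla\psi(f)\nabla f\le\psi_1\langle\chi^21_S,1-f\rangle+5\psi_1^2t_j\mathcal E(\chi).\tag{8}$$
Let $s:[0,1]\to[0,1]$ satisfy $(s')^2\le16\psi'$. Then $(\nabla s(f))^2\le16\,\nabla\psi(f)\nabla f$, so
$$t_j\mathcal E(\chi\,s(f))\le64\psi_1\langle\chi^21_S,1-f\rangle+322\psi_1^2t_j\mathcal E(\chi).\tag{9}$$

Since $f_j<\frac12$ on the support of $\chi_j$, Lemma 7(ii) shows that $\sum_j\langle\chi_j^2,1_S\rangle/\sigma_j$ has price $\tilde O(\Lambda/K)$. Use (9) with $\chi=\max\{\chi_{j+1},\pi_{j+m}\}$, $\psi(f)=f$ and $s(f)=(1-\kappa f)_+$:
$$\sigma_j\mathcal E(\chi_j)\le\frac{64}{\sigma_j}\Big(\langle\chi_{j+1}^2,1_S\rangle+\langle\pi_{j+m},|1_S-f_j|\rangle\Big)+322\,\sigma_j\mathcal E(\pi_{j+m})+\tfrac13\sigma_{j+1}\mathcal E(\chi_{j+1}).$$
By Lemma 7 and Claim 4, $\sum_j\sigma_j\mathcal E(\chi_j)$ has price $\tilde O(\Lambda/K)$.

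Now take $\chi=\chi_{j+1}$, $\psi(f)=\ln(1+\Lambda^2f)$ and $s(f)=(\sqrt f-1/\Lambda)_+$, so that $\psi_1=\tilde O(1)$. Inequality (9) bounds $\mathcal E(w_j)$. Since $s(f)^2\le2f\psi(f)$, (8) bounds the part of $\|w_j\|^2$ outside $S$. The part inside $S$ is at most $\langle\chi_{j+1}^2,1_S\rangle$. ∎

**Test functions.** From now on $K=\Lambda^{1/4}$, and $J'$ is the largest scale with $\sigma_{J'}\le\sigma_J/K$. We use three kinds of functions.

- The *fast* function of scale $j$ is $w_j$ for speed $\Lambda^{1/2}$.
- The *slow* functions of scale $j$ are $w_j$ for speed $K$, and $\sqrt m\,v_{J,j}$ for $J-m\le j<J'$. Here $v_{J,j}=R_j(\pi_J|1_S-f_{j+1}|)$, with $\pi_J$ of speed $K$.
- The *shared* function of scale $J$ is $W_J=f_{J'}+\Theta_J+\sum_{J-m\le j<J'}R_j\Theta_J$, with $\Theta_J$ of speed $K$.

We also partition $V$ into *$j$-cells*, independently of $S$ and of the outcome. For $j<H-m$, give each edge the length $\ell_e=\mathbb E\,h_{j+m+1}(e)$ for the fast speed. Region growing [15] gives parts of $\ell$-diameter at most $\Delta$ while cutting edges of cost $O(\Lambda)\sum c_e\ell_e/\Delta$. We take $\Delta=\Lambda^{-2}$, so this cost is $O(\Lambda^4/\sigma_{j+m})$.

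Fix a center in each cell. The cell is *active* if the fast $\theta_{j+m+1}$ is at least $\frac14$ at its center. For larger $j$ there is a single cell.

**Lemma 9** *The following quantities have the stated prices.*

| Quantity | Price |
|---|---|
| $\sum_JK\sigma_J\mathcal E(W_J)$ | $\tilde O(\Lambda^{3/2})$ |
| sum of $Q_j$ over all fast functions | $\tilde O(\Lambda^{1/2})$ |
| sum of $Q_j$ over all slow functions | $\tilde O(\Lambda^{3/4})$ |
| sum of squares of the fast and slow functions of scale $j$ at a given vertex | $\tilde O(\sigma_j\sqrt\Lambda)$ |
| $W_J(y)\,1[y\notin S]$, for a given vertex $y$ | $\tilde O(K\sigma_J)$ |
| indicator that a given $j$-cell is active | $\Lambda^{O(1)}\sigma_j$ |

*Moreover, let $m<J\le H$ and $f_0(x)\ge\frac12$. With probability at least $\frac12$, one of the following holds.*

*(a) $W_J(x)\ge\frac1{16}$.*

*(b) The squares of the fast functions of scales below $J'$ sum to $\Omega(1)$ at $x$.*

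*(c) The same holds for the slow functions, where at a scale $j<J-m$ we count only $w_j$, and only if the $j$-cell of $x$ is active.*

Proof: The first row follows from Claim 4, the inequality $t_j\mathcal E(f_j)\le\langle1_S,1_S-f_j\rangle$, and Lemma 7 with $a_j=1$. The next two follow from Lemma 8 and Lemma 7(i). The last three follow from Lemma 1 and Claim 4, using $w_j^2\le|1_S-f_j|+2|1_S-f_{j+1}|$ and $\sigma_{J'}\sqrt\Lambda\le K\sigma_J$.

For either speed, $\chi_0(x)=0$ and
$$\chi_{j+1}^2-\chi_j^2\le8\chi_{j+1}^2f_j\le16w_j^2+16\Lambda^{-2}.$$
Hence
$$\chi_k(x)\ge\tfrac14\quad\text{implies}\quad\sum_{j<k}w_j(x)^2\ge\tfrac1{300}.\tag{10}$$

By (1), $f_j-f_{j+1}\le R_j|1_S-f_{j+1}|\le R_j\Theta_J+v_{J,j}$. Summing gives $f_{J-m}+\Theta_J\le W_J+\sum_jv_{J,j}$. If the right side is at least $\frac18$ at $x$, then (a) or (c) holds. Otherwise the slow $\chi_{J-m}(x)$ is at least $\frac14$, so (10) applies to the slow speed.

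Consider the scales $j<J-m$ at which the slow $w_j(x)$ is positive. Each has $f_{j+1}(x)<\frac14$. If the fast $\Theta_{j+m+1}(x)$ vanishes for one of them, then the fast $\chi_{j+1}(x)\ge\frac12$, and (10) gives (b).

If not, the fast $\theta_{j+m+1}(x)$ exceeds $0.4$ for all of them. By Markov's inequality, with probability $1-O(H/\Lambda^2)$ the vertex $x$ is within $h_{j+m+1}$-distance $0.1$ of its center for every $j$. Then all these cells are active, and (c) holds. ∎

**The program.** For vectors $(b_x)$, let $\operatorname{cov}(b_x)$ be the maximum of $\sum_x\langle u_x,b_x\rangle^2$ over orthonormal $(u_x)$ in a space of large dimension. Equivalently, it is the maximum of $\sum|a_x|^2$ over pairwise orthogonal $a_x$ with $\langle a_x,b_x\rangle=|a_x|^2$. So lower bounds on it are semidefinite constraints. If the $b_x$ are random variables, then $\operatorname{cov}(b_x)\ge\mathbb E\max_xb_x^2$: let $a_x$ equal $b_x$ when $x$ is the maximizer, and 0 otherwise.

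Fix $y_i\in X_i$. Let $\Gamma=\tilde O(1)$ be sufficiently large, and give group $i$ the largest *level* $J$ with $\Gamma K\sigma_J\le Z_i$. Since $n/4\le Z_i\le N$, we have $m<J\le H$.

For a point $(d',z')$, the system $\mathcal{SDP}(d',z')$ has vector valued functions $\mathbf W_J$ (shared), $\mathbf u_j$ (fast) and $\mathbf w_j$ (slow). Sum each quantity in Lemma 9 over $S$ and its complement, and form its linear form as in Section 1.1. We require the vector versions of the first four rows to be at most these forms at $d'$. For each group $i$, of level $J$, we also require
$$\begin{aligned}c_0Nz_i'\le{}&\lambda_i(d')+\operatorname{cov}\big(\mathbf W_J(x)-\mathbf W_J(y_i):x\in X_i\big)+\sum_{j<J'}\operatorname{cov}\big(\mathbf u_j(X_i)\big)\\&+\sum_{j<J'}\ \sum_{j\text{-cells }C}\min\big\{\operatorname{cov}(\mathbf w_j(X_i\cap C)),\ \mathrm{cap}_C\big\}.\end{aligned}\tag{11}$$
Here $c_0>0$ is a small constant, and $\lambda_i$ is the form of the fifth row for $y=y_i$. The number $\mathrm{cap}_C$ is the form of the sixth row if $j<J-m$, and is infinite otherwise.

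**Lemma 10** *$\mathcal{SDP}(d',z')$ is feasible for every target.*

Proof: Take the random extension $S$ of $S^*$ from Section 1.1. View the test functions of $S$ and of its complement as random variables. Take direct sums within each kind and scale, and multiply by $\sqrt N$. The first four rows then hold.

Suppose $S^*$ splits $X_i$. Use the side that avoids $y_i$, and a vertex $x\in X_i$ on that side. It is at distance at least $n^2$ from the other side, so $f_0(x)\ge\frac12$ by Lemma 1. Now (11) follows from the second part of Lemma 9. In case (a), either $W_J(y_i)\ge\frac1{32}$ or $W_J(x)-W_J(y_i)\ge\frac1{32}$. In case (c) the caps are respected because $w_j\le1$. ∎

The points for which the system is feasible form a convex set. So if $\mathcal{SDP}(d,z)$ is infeasible, we obtain a hyperplane separating the query from the targets.

## 5 Rounding

Suppose $\mathcal{SDP}(d,z)$ is feasible. At $d$, each linear form is at most its price. By the choice of $\Gamma$, both $\lambda_i(d)$ and $\sum_{j<J'}(|\mathbf u_j(y_i)|^2+|\mathbf w_j(y_i)|^2)$ are $o(Z_i)$. So one of the last three terms of (11) is $\Omega(Z_i)$, and we call the group shared, fast or slow accordingly. Keep the kind that carries a third of $\sum Z_i$.

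For a function $\psi$, let
$$\operatorname{cost}(\psi)=\sum_ec_e|\nabla_e\psi|,\qquad\operatorname{gain}(\psi)=\sum_i\big(\max_{X_i}\psi-\min_{X_i}\psi\big).$$
We will sample a polynomially bounded $\psi$ with
$$\mathbb E\operatorname{cost}(\psi)=\tilde O(\Lambda^{3/4}),\qquad\mathbb E\operatorname{gain}(\psi)=\Omega\Big(\sum_iZ_i\Big).\tag{12}$$
With high probability, one of polynomially many samples then has ratio at most twice the ratio of these bounds. One of its level sets is the required cut.

Given vectors $(b_x)$, repeatedly choose the one farthest from the span of those already chosen. Call these *pivots*, and call that distance the *residual*.

**Claim 11** *Let $\rho$ run over a two-sided geometric sequence of ratio 2, and let $n_\rho$ count the pivots with residual in $(\rho,2\rho]$. Then $\sqrt{\operatorname{cov}(b_x)}\le\sum_\rho2\rho\sqrt{n_\rho}$.*

Proof: Let $\Pi_\rho$ project onto the residual directions of these $n_\rho$ pivots. The greedy rule gives $|\Pi_\rho b_x|\le2\rho$ for all $x$. Also $\sum_x|\Pi_\rho u_x|^2\le n_\rho$. Expand $\langle u_x,b_x\rangle=\sum_\rho\langle\Pi_\rho u_x,\Pi_\rho b_x\rangle$ and use the triangle inequality. ∎

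### 5.1 Shared groups

**Claim 12** *For $q\ge2$ and $\rho>0$ there is a random $[0,1]$-valued function $\beta$ on Euclidean space such that*
$$\mathbb E|\beta(a)-\beta(a')|^s\le q^{-1}(\log 2q)^{O(1)}\,(|a-a'|/\rho)^s\qquad(s=1,2).$$
*On any $q$ points at mutual distance at least $\rho$, it takes both values 0 and 1 with probability at least $\frac1{200}$.*

Proof: Choose $k$ with $50q\le2^k<100q$. Map $a$ to $(k/\rho)\mathsf Ga+\mathsf s\in(\mathbb R/\mathbb Z)^k$, where $\mathsf G$ is a standard Gaussian matrix and $\mathsf s$ is uniform. Let $\beta(a)=(1-4k\delta)_+$, where $\delta$ is the $\ell_\infty$ distance from the image to $[0,\frac12]^k$.

Given $\mathsf G$, we have $\Pr[\beta(a)>0]\le e2^{-k}$. Integrating along the segment from $a$ to $a'$ gives the moment bounds.

If $|a-a'|\ge\rho$, each coordinate of the difference of the images has density at most $1+1/k$. So $\Pr[\beta(a)=1,\ \beta(a')>0]\le e^24^{-k}$. Thus, with probability at least $2^{-k}/2$, a given point gets value 1 and all the others get 0. These $q$ events are disjoint. ∎

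Put $\bar Z_J=\Gamma K\sigma_J$. For $l\ge0$ put $\rho_{J,l}=c_12^{-l}\bar Z_J^{1/2}$ and $q_l=1+\lceil4^l/(l+1)^4\rceil$, with $c_1$ a small constant.

Consider a shared group of level $J$, and the vectors $\mathbf W_J(x)-\mathbf W_J(y_i)$. For some $l=O(\Lambda)$, at least $q_l-1$ pivots have residual above $\rho_{J,l}$. Indeed, otherwise Claim 11 would bound their $\operatorname{cov}$ by $4c_1^2\bar Z_J$. Together with $y_i$, these pivots give $q_l$ points at mutual distance at least $\rho_{J,l}$.

Take independent signs and independent functions $\beta_{J,l}$ with these parameters, and put
$$\psi(x)=\sum_{J,l}\pm\,\bar Z_J\,\beta_{J,l}(\mathbf W_J(x)).$$
By Jensen's inequality, each shared group contributes $\Omega(Z_i)$ to the expected gain.

For the terms with $2^l\le\Lambda^2$ we use second moments. Together they cost $\tilde O\big((\sum_J\bar Z_J\mathcal E(\mathbf W_J))^{1/2}\big)=\tilde O(\Lambda^{3/4})$. Each other term costs $l^{O(1)}2^{-l}(\bar Z_J\mathcal E(\mathbf W_J))^{1/2}$ by first moments, and these costs sum to $O(1)$. This proves (12) for shared groups.

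### 5.2 Two channels

A *channel* on $U\subseteq V$ assigns a distribution $\mathsf C_x$ to each $x\in U$. Its cost is $\sum_{xy\subseteq U}c_{xy}\|\mathsf C_x-\mathsf C_y\|_1$. It *decodes* sets $P_i\subseteq U$ if, for a uniformly random pair $(i,x)$ with $x\in P_i$, one can recover $x$ from $i$ and a sample of $\mathsf C_x$ with probability $\frac12$.

Draw a sample $\omega$ from $\mathsf C_x$ for a uniform $x\in U$. Put $\psi(x)=|U|\,\mathsf C_x(\omega)/\sum_y\mathsf C_y(\omega)$ on $U$, and $\psi=0$ elsewhere. Then $\mathbb E\psi=1_U$, and $\mathbb E\operatorname{cost}(\psi)$ is $c(\delta U)$ plus the cost of the channel. If the channel decodes, then $\mathbb E\sum_i\max_{P_i}\psi\ge\frac12\sum_i|P_i|$.

Let $\mathbf w$ be a vector function. Let $\mathcal E_U$ be the energy of the subgraph induced on $U$, and put $\ell_U=(\mu(U)\mathcal E_U(\mathbf w))^{1/2}$.

The *Gaussian channel* adds to $\mathbf w(x)$ noise of variance $\rho^2/(8\ln4q)$ in each coordinate. It costs $O(\sqrt{\log4q})\,\ell_U/\rho$. Among $q$ candidates at mutual distance at least $\rho$, the nearest one is correct with probability at least $\frac34$.

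For large $q$ we need a second channel. It rests on the following variant of the argument in [2].

**Claim 13** *Suppose a weighted graph on $k\le e^\Lambda$ vertices, with any positive vertex measure $\mu$, has more than $D=e^{2\sqrt\Lambda}$ Laplacian eigenvalues at most $\lambda$. One can find a nonzero $f\ge0$ with support of size $k'<k$ and $\mathcal E(f)\le\tilde O(\lambda/\sqrt\Lambda)\ln(k/k')\,\|f\|^2$.*

Proof: The function $\Psi(s)=\ln\operatorname{tr}e^{-2sL}$ is convex and nonincreasing. On $[0,\sqrt\Lambda/(2\lambda)]$ its values lie in $[\sqrt\Lambda,\Lambda]$. Divide this interval into $\lceil\ln\Lambda\rceil$ equal parts. On one part $\Psi$ falls by a factor at most $e$. At the right end $s$ of that part, $-\Psi'\le\tilde O(\lambda/\sqrt\Lambda)\Psi$.

Let $u_w=e^{-sL}1_w$, $\vartheta_w=e^\Psi\sum_xu_w(x)/(4k)$ and $f_w=(u_w-\vartheta_w)_+$. Each $f_w$ has support smaller than $4ke^{-\Psi}$. We have $\sum_w\vartheta_w=e^\Psi/4$, $\langle u_w,1\rangle=\mu(w)$ and $f_w^2\ge u_w^2-2\vartheta_wu_w$. Therefore
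$$\sum_w\frac{\|f_w\|^2}{\mu(w)}\ge\frac{e^\Psi}2,\qquad\sum_w\frac{\mathcal E(f_w)}{\mu(w)}\le\operatorname{tr}Le^{-2sL}=-\Psi'\frac{e^\Psi}2.$$
So some nonzero $f_w$ has $\mathcal E(f_w)\le-\Psi'\|f_w\|^2$. It also has $\ln(k/k')\ge\Psi/2$. ∎

**Lemma 14** *Let $|\mathbf w|\le\theta$ on $U$, and $\rho=2^{-l}\theta$ with $l\ge1$. Suppose each $P_i$ consists of pivots with residual above $\rho$. There is a channel of cost $\tilde O(\Lambda^{1/4})\sqrt l\,\ell_U/\rho$ that decodes the $P_i$.*

Proof: If $\mathcal E_U(\mathbf w)=0$, output $\mathbf w(x)$. Otherwise let $\varpi$ be the law of $x$ for a random pair $(i,x)$. Put $\mu'=\mu+\mu(U)\varpi$ and $\lambda=64\,\mathcal E_U(\mathbf w)/(\rho^2\mu(U))$.

A function $\phi\ge0$ defines a graph on its support, with measure $\phi^2\mu'$ and edge weights $c_{xy}\phi(x)\phi(y)$. Denote its energy by $\mathcal E_\phi$. Start from $\phi=1_U$. If the graph has more than $D$ eigenvalues at most $\lambda$, take $f$ from Claim 13, scaled so that $\max f=1$. Split $\phi$ into
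$$\phi_1=\phi\sin(\pi f/2),\qquad\phi_2=\phi\cos(\pi f/2),$$
and recurse. Both supports shrink, so the depth is at most $|U|$. The leaves satisfy $\sum\phi^2=1_U$.

A split increases the total energy $\mathcal E_U$ by at most
$$\tfrac{\pi^2}4\mathcal E_\phi(f)\le\tilde O(\lambda/\sqrt\Lambda)\ln(k/k')\,\mu'(\phi_1^2).$$
It decreases $\sum\mu'(\phi^2)\ln|\operatorname{supp}\phi|$ by at least $\ln(k/k')\,\mu'(\phi_1^2)$. This sum starts at no more than $2\Lambda\mu(U)$. So the leaves have total energy $\tilde O(\sqrt\Lambda)\,\mathcal E_U(\mathbf w)/\rho^2$.

On input $x$, output leaf $\phi$ with probability $\phi(x)^2$. This requires following only one branch. By Cauchy–Schwarz it costs $\tilde O(\Lambda^{1/4})\,\ell_U/\rho$.

At a leaf, expand $\mathbf w$ in eigenfunctions. Let $Y_\phi$ be the span of the at most $D$ coefficient vectors with eigenvalue at most $\lambda$. Then
$$\sum_\phi\sum_x\mu'(x)\phi(x)^2\operatorname{dist}(\mathbf w(x),Y_\phi)^2\le\sum_\phi\mathcal E_\phi(\mathbf w)/\lambda\le\mathcal E_U(\mathbf w)/\lambda.$$
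So a random pivot is within $\rho/4$ of the output $Y_\phi$ with probability at least $\frac34$.

Suppose $q>D$ members of $P_i$ are this close, and scale so that $\theta=1$. Their Gram determinant is at least $\rho^{2q}$. The top $D$ eigenvalues sum to at most $q$, and the others sum to at most $q(\rho/4)^2$. By AM–GM, $\rho^{2q}\le2^q(\rho/4)^{2(q-D)}$, which gives $q\le D(l+2)$. Appending the Gaussian channel for $D(l+2)$ candidates completes the proof. ∎

### 5.3 Fast and slow groups

Fix a scale $j$, and consider the kept groups with $j<J'$. Write $\mathbf w$ for $\mathbf u_j$ or $\mathbf w_j$, according to their kind. Let $\theta$ range over $2^{a+\upsilon}$ for $a\in\mathbb Z$, with $\upsilon$ uniform in $[0,1]$. Put
$$U_\theta=\{x:\theta/2<|\mathbf w(x)|\le\theta\},\qquad\ell_\theta=\theta\,c(\delta U_\theta)+\ell_{U_\theta}.$$
Averaging over $\upsilon$ and using Cauchy–Schwarz,
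$$\mathbb E\sum_\theta\theta\ell_\theta=O(Q_j(\mathbf w)),\qquad\mathbb E\,\ell_\theta=O\big(\mathcal E(\mathbf w)^{1/2}\big)\ \text{ for each }a.\tag{13}$$
For $l\ge1$, put $\rho=2^{-l}\theta$ and give the triple $(j,\theta,l)$ the weight $\alpha=2^{-3l/2}\theta^2$. Each triple gets sets $P_i$ and a channel on $U_\theta$.

*Fast groups.* Let $P_i$ be the pivots of $\mathbf w(X_i\cap U_\theta)$ with residual in $(\rho,2\rho]$, and use Lemma 14. By (13), the weighted cost of all triples is $\tilde O(\Lambda^{1/4})\sum_jQ_j(\mathbf u_j)=\tilde O(\Lambda^{3/4})$.

*Slow groups.* An infinite cap can be replaced by $Z_i$, which is $\Lambda^{O(1)}\sigma_j$ when $j\ge J-m$. So all caps are at most some $\mathrm{cap}=\Lambda^{O(1)}\sigma_j$.

In each cell $C$, compute the pivots of $\mathbf w(X_i\cap C\cap U_\theta)$ with residual in $(\rho,2\rho]$. Keep up to $q=\min\{n,\lceil\mathrm{cap}/\alpha\rceil\}$ of them, and let $P_i$ be the union over cells. The channel outputs the cell of $x$, together with the Gaussian channel for $q$ candidates. Its weighted cost has three parts.

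- Since $|\mathbf w(x)|^2=\tilde O(\sigma_j\sqrt\Lambda)$, revealing the cell costs $\tilde O(\sigma_j\sqrt\Lambda)\cdot\Lambda^4/\sigma_{j+m}$ per scale, which is $o(1)$ in total.
- If $\theta^2\ge\sigma_j/\Lambda^6$, then $\log4q\le l\cdot\tilde O(1)$. These triples cost $\tilde O(1)\sum_jQ_j(\mathbf w_j)=\tilde O(\Lambda^{3/4})$.
- For smaller $\theta$, use $q\le n$ and the second bound in (13). These triples cost $O(\Lambda^{-5/2})\sum_jQ_j(\mathbf w_j)^{1/2}=o(1)$.

In both cases we bound the gain as follows. The quantity $\operatorname{cov}$ is subadditive over the sets $U_\theta$. Claim 11 and Cauchy–Schwarz bound it on each $U_\theta$ by $O(\sum_l\alpha\,n_\rho)$. So (11) gives $\sum\alpha|P_i|=\Omega(Z_i)$, summed over triples.

Group $i$ gains at least $\max_{P_i}\psi-\psi(y_i)$. The weighted sum of $\mathbb E\psi(y_i)$ is $O(\sum_{j<J'}|\mathbf w(y_i)|^2)=o(Z_i)$. Hence the weighted gain is $\Omega(\sum Z_i)$.

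Only polynomially many triples have a nonempty $P_i$. Choose one of them uniformly, and scale its function by $\alpha$ times their number. This gives (12).

Every query is therefore either separated from the targets or rounded. The ellipsoid method cannot be given separating hyperplanes for more than polynomially many steps, so we have proved the following.

**Theorem 15** *There is a randomized polynomial time algorithm for sparsest Steiner cut on $n$-vertex graphs that, with high probability, has approximation ratio $\log^{3/4}n\cdot(\log\log n)^{O(1)}$.*

## 6 Requirement cut

We use a greedy algorithm, as in [17], and analyze it in the manner of [19] so that the requirements do not enter the ratio. Let $\alpha$ now denote the ratio in Theorem 15.

> While some group $i$ meets $s_i<r_i$ components:
>
> 1. In each component, run Theorem 15 on the traces of the unsatisfied groups.
> 2. Delete the edges of the cut with the best ratio.

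Figure 2: Algorithm for requirement cut.

Let $D=\sum_i(r_i-s_i)_+$. Each step lowers $D$ by at least the number of groups it splits. Let $D(\theta)$ be the value of $D$ just before the first step whose ratio exceeds $\theta$, or 0 if there is none. The total cost is then at most $\int_0^\infty D(\theta)\,d\theta$.

Consider that step. For a component $S$ of an optimal solution, let $m_S\le g$ count the unsatisfied groups having a trace that $S$ splits. Among the optimal components meeting $X_i$, at most $s_i$ split none of its traces. So $D(\theta)\le\sum_Sm_S$.

By averaging, the restriction of $S$ to some current component has ratio at most $c(\delta S)/m_S$. Hence $m_S\le\alpha\,c(\delta S)/\theta$. The total cost is therefore at most
$$\sum_S\int_0^\infty\min\Big\{g,\Big\lfloor\frac{\alpha\,c(\delta S)}\theta\Big\rfloor\Big\}\,d\theta\ \le\ \alpha(1+\ln g)\sum_Sc(\delta S)\ \le\ 2\alpha(1+\ln g)\cdot\mathrm{OPT}.$$

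**Theorem 16** *There is a randomized polynomial time algorithm for requirement cut with $n$ vertices and $g\ge2$ groups that, with high probability, returns a feasible solution of cost at most $\log^{3/4}n\cdot(\log\log n)^{O(1)}\cdot\log g$ times the optimum.*

## References

[1] L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. Inventiones Mathematicae, 158, 2004.

[2] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. Journal of the ACM, 62(5), 2015.

[3] S. Arora, J. R. Lee, and A. Naor. Euclidean distortion and the sparsest cut. Journal of the AMS, 21(1), 2008.

[4] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. Journal of the ACM, 56(2), 2009.

[5] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In Proceedings of STOC, 2013.

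[6] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In Proceedings of SODA, 2000.

[7] A. Chang, A. Naor, and K. Ren. Optimal rounding for sparsest cut. In Proceedings of STOC, 2025.

[8] J. Cheeger, B. Kleiner, and A. Naor. Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. Acta Mathematica, 207, 2011.

[9] E. Chlamtáč, K. Makarychev, and Y. Makarychev. How to play unique games using embeddings. In Proceedings of FOCS, 2006.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. Journal of Computer and System Sciences, 69(3), 2004.

[11] A. Gupta, V. Nagarajan, and R. Ravi. An improved approximation algorithm for requirement cut. Operations Research Letters, 38(4), 2010.

[12] W. Gustin. Boxing inequalities. Journal of Mathematics and Mechanics, 9, 1960.

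[13] A. D. Jozefiak and F. B. Shepherd. Diversity embeddings and the hypergraph sparsest cut. arXiv:2303.04199, 2023.

[14] P. N. Klein, S. A. Plotkin, S. Rao, and É. Tardos. Approximation algorithms for Steiner and directed multicuts. Journal of Algorithms, 22(2), 1997.

[15] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. Journal of the ACM, 46(6), 1999.

[16] N. Mallek and K. Simonov. Optimal approximations for the requirement cut problem on sparse graph classes. arXiv:2505.21433, 2025.

[17] V. Nagarajan and R. Ravi. Approximation algorithms for requirement cut on graphs. Algorithmica, 56(2), 2010.

[18] R. Schwartz and Y. Sharoni. Approximating requirement cut via a configuration LP. In Proceedings of APPROX, 2020.

[19] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica, 2(4), 1982.
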